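# Attainable Exponents of Reinforcement Learning in Discrete-Time Mean-Variance and Risk-Sensitive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one learning investor can perform, over a long horizon, in all markets of a given class at once. Performance is the exponential decay rate of an expected product of losses, which covers the embedded mean-variance problem and risk-averse risk-sensitive control. The market may react to the investor's actions. It has finitely many regimes, visible or hidden, each of which is possible initially. The model class and action set are compact, and the densities are continuous and dominated. No ergodicity or identifiability is assumed. For any training length proportional to the horizon, we give a necessary and sufficient condition for a continuous profile of rates to be attainable. The condition involves unnormalized geometric averages of the models, and deterministic learners suffice. We solve two Gaussian cases in closed form. In one, there are $d\ge2$ assets with known covariance and one-period Sharpe ratio at most $0.48$. An investor who sees only her wealth can match the informed rate in every such market if and only if her training is at least $2d-1$ times her horizon.

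## 1. Introduction

Markowitz (1952) posed portfolio choice as a trade-off between the mean and the variance of wealth. Li and Ng (2000) solved the multi-period problem by embedding it in a quadratic one, and Zhou and Li (2000) did the same in continuous time. When returns are independent with a known law and a nonzero mean, the optimal Sharpe ratio of terminal wealth grows exponentially with the horizon.

Reinforcement learning (RL) aims to reach these solutions without knowing the law. Wang et al. (2020) modeled exploration by an entropy bonus, and Wang and Zhou (2020) applied this to mean-variance selection. Cui et al. (2023) developed the discrete-time version for general return distributions. Their algorithm is trained on wealth paths and then used out of sample. They leave open the case of a large investor whose trades change the state of the market.

Existing guarantees mainly concern many episodes of a fixed length; see Szpruch et al. (2024), Huang et al. (2024) and Chen et al. (2026). Deng et al. (2026) analyze estimation error in high dimensions, and Lam (2024) studies an empirical mean-variance criterion along a path. These results do not say how much of the exponential growth survives when the market must be learned.

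The difficulty is that the quadratic objective is the expectation of a product. It is governed by rare paths, and on those paths the data are misleading, so consistent estimation is not enough. The same difficulty arises for the risk-sensitive criterion of Howard and Matheson (1972).

For additive criteria, adaptive policies reach the informed long-run value under recurrence conditions (Mandl, 1974; Kumar and Becker, 1982). For multiplicative criteria, Duncan et al. (2001) studied adaptive procedures and Fei et al. (2020) proved episodic regret bounds. Merhav (2011) gave conditions for universally optimal strategies with exogenous sources. Miyata and Sekine (2012) showed that a prior on the drift can change the long-run order of optimal utility. We know of no earlier description of all the rates that one learner can attain across a class of controlled models.

Our first contribution is such a description. Theorem 1 covers compact, continuous and dominated classes of finite-regime markets, with compact action sets and an initial regime of full support. Regimes may be hidden, feedback may be partial, and actions may affect transitions. The theorem reduces learning to control problems with *known* dynamics, one for each geometric average of the models. It also gives the exact value of a training period.

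Our second contribution is an explicit algorithm for visible regimes. Its incentive to explore comes from the disagreement among the models at each state and action. For $K$ models satisfying boundedness and positivity conditions, Theorem 2 bounds its remainder by a multiple of $\sqrt{T\log K}$, and shows that this order cannot be improved in general.

We then solve two Gaussian markets exactly. The first has known covariance and moderate Sharpe ratios, and the investor sees only her wealth, as in the algorithm of Cui et al. (2023). The second has finitely many positions with unknown price impact and an exponential criterion.

Several ideas are borrowed. The converse is the Hölder argument behind the exponents of Chernoff (1952), which Hayashi (2009) studied for adaptive experiments. Comparing exponents model by model follows Feder and Merhav (2002). The construction follows the approachability principle of Blackwell (1956), with the exponential potential of Cesa-Bianchi and Lugosi (2006). The convex envelope parallels the theorem of Aumann and Maschler (1995) on repeated games. Trading reward against information is central to Russo and Van Roy (2018) and Foster et al. (2021), where it yields bounds on expected regret. Here it yields an exact characterization.

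Section 2 sets up the problem and states the main theorem. Section 3 presents the algorithm. Sections 4 and 5 treat the two Gaussian markets, and Section 6 concludes. The proofs are in the appendices.

## 2. Discrete-Time Mean-Variance Problem in an Unknown Market

### 2.1 The problem with a known market

Let $r_f$ be the gross risk-free return, $r_t\in\mathbb R^d$ the excess returns and $u_t$ the amounts invested. Then $x_{t+1}=r_fx_t+r_t^\top u_t$. The efficient policies minimize $\mathbb E(x_T-w)^2$ for levels $w>r_f^Tx_0$ (Li and Ng, 2000). Write the position as $u_t=r_f(r_f^{t-T}w-x_t)k_t$, and call $k_t$ the exposure. Then

$$
\mathbb E(x_T-w)^2=(w-r_f^Tx_0)^2\;\mathbb E\prod_{t=0}^{T-1}(1-k_t^\top r_t)^2. \tag{1}
$$

Suppose the returns are independent with known mean $a$ and nonsingular covariance $\Sigma$. The least value of the last expectation is then $(1+a^\top\Sigma^{-1}a)^{-T}$. Its reciprocal is one plus the best squared Sharpe ratio of terminal wealth. Thus the informed investor's decay rate is $\log(1+a^\top\Sigma^{-1}a)$.

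### 2.2 The learning problem

The market has a finite set $\mathcal Z$ of regimes. In each period the investor chooses an action $k\in\mathcal A$ and receives an observation $o$ in a standard Borel space with a $\sigma$-finite measure $\nu$. Under model $\theta\in\Theta$, the next regime and the observation have joint density $p_\theta(z',o\mid z,k)$.

Each regime carries a label. The investor sees the initial label, and each observation contains the label of the new regime. Distinct labels make the regimes visible, and a single label makes them hidden. The initial regime has a fixed law that gives every regime probability at least $c_0>0$.

Fix $\alpha\ge0$. A *learner* first interacts with the market for $n=\lfloor\alpha T\rfloor$ training periods, at no cost. The market then restarts independently with the same $\theta$, and the learner invests for $T$ periods. Her actions may be randomized and may depend on all earlier data. Given a loss factor $\ell(k,o)\ge0$, define

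$$
J_T(\theta)=\mathbb E_\theta\prod_{t=0}^{T-1}\ell(k_t,o_t),\qquad
\mathcal R(\theta)=\liminf_{T\to\infty}-\frac1T\log J_T(\theta).
$$

The product runs over the investment periods, while the expectation also covers the training data. The learner may depend on $T$. A profile $g:\Theta\to\mathbb R$ is *attainable* if some learner has $\mathcal R(\theta)\ge g(\theta)$ for every $\theta$.

The factor $\ell=(1-k^\top r)^2$ gives (1), with market impact allowed to act through the exposure. The factor $\ell=\exp(-\gamma\cdot\text{gain})$ gives the risk-sensitive criterion, where the action may be a dollar position.

**Assumption 1.** The sets $\Theta$ and $\mathcal A$ are compact metric spaces. The functions $p_\theta(z',o\mid z,k)$ and $\ell(k,o)$ are continuous in $(\theta,k)$ and measurable in $o$. Moreover, $(1+\ell)p_\theta\le G(o)$ for one $\nu$-integrable function $G$.

An $m$-period history $h$ consists of an initial label and $(k_0,o_0,\dots,k_{m-1},o_{m-1})$. Its weight under $\theta$ is

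$$
W_\theta(h)=\sum_{z_0,\dots,z_m}\ \prod_{t=0}^{m-1}\ell(k_t,o_t)\,p_\theta(z_{t+1},o_t\mid z_t,k_t),
$$

where $z_0$ ranges over the regimes with the given label. A policy $\pi$ defines a measure $\pi(dh)$ that does not depend on $\theta$. It is built from counting measure on the initial label, the policy's kernels on actions, and $\nu$ on observations.

For $s$ in the set $\mathcal P(\Theta)$ of probability measures on $\Theta$, define

$$
W_s(h)=\exp\int\log W_\theta(h)\,s(d\theta),\qquad V_m(s)=\inf_\pi\int W_s(h)\,\pi(dh).
$$

We call $W_s$ the *pooled market*. It is deliberately left unnormalized. Let $P_\theta$, $P_s$ and $V_m^0$ be the same objects with $\ell\equiv1$.

Cut a history $h$ into $h'$ and $h''$, where $h''$ starts with the last label of $h'$. All terms are nonnegative, so

$$
W_\theta(h)\le W_\theta(h')\,W_\theta(h''). \tag{2}
$$

Running one policy after another gives $V_{m+m'}\le V_mV_{m'}$. The same holds for $P_\theta$ and $V^0_m$. By Fekete's lemma, the limits

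$$
H(s)=\lim_{m\to\infty}-\frac1m\log V_m(s),\qquad I(s)=\lim_{m\to\infty}-\frac1m\log V_m^0(s)
$$

exist, possibly as $+\infty$, and equal the corresponding suprema over $m$.

The number $H(s)$ is the optimal rate in the pooled market, and $g^*(\theta)=H(\delta_\theta)$ is the informed rate. The number $I(s)\ge0$ is the best rate at which experiments can separate the models weighted by $s$. Finally, define the closed convex envelope

$$
\operatorname{vex}H(s)=\sup\Big\{\int f\,ds:\ f\in C(\Theta),\ \int f\,ds'\le H(s')\text{ for all }s'\in\mathcal P(\Theta)\Big\}.
$$

**Theorem 1.** *Let Assumption 1 hold, let $\alpha\ge0$, and let $g$ be continuous. The following are equivalent.*

1. *The profile $g$ is attainable.*
2. *With the convention $0\cdot\infty=0$,*
$$
\int g\,ds\le\alpha I(s)+\operatorname{vex}H(s)\qquad\text{for all }s\in\mathcal P(\Theta). \tag{3}
$$
3. *Some deterministic learner has $J_T(\theta)\le\exp(-Tg(\theta)+o(T))$ uniformly in $\theta$.*

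*For $\alpha=0$, condition (3) is equivalent to $\int g\,ds\le H(s)$ for all $s$, and the learner can be chosen independently of $T$.*

Two consequences follow. First, the theorem gives the exact price of learning. If $g^*$ is finite and continuous, the least $\Delta$ for which $g^*-\Delta$ is attainable is

$$
\Delta=\sup_s\Big\{\int g^*\,ds-\alpha I(s)-\operatorname{vex}H(s)\Big\}. \tag{4}
$$

When $\alpha=0$, one may replace $\operatorname{vex}H$ by $H$. In that case the informed rate can be learned exactly when every pooled market is at least as favorable as the average of its components.

Second, randomizing actions, as an entropy bonus does, never enlarges the set of attainable continuous profiles. The next section shows where the incentive to explore comes from.

## 3. Discrete-Time Algorithm

### 3.1 The pooled Bellman equation and convergence

Suppose the regimes are visible, and let $\alpha=0$. The pooled market is then Markov, with kernel $p_s=\exp\int\log p_\theta\,s(d\theta)$. Backward induction gives $V_m(s)=\sum_z(\mathcal T_s^m\mathbf 1)(z)$, where

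$$
(\mathcal T_s\varphi)(z)=\inf_{k\in\mathcal A}\sum_{z'}\varphi(z')\int\ell(k,o)\,p_s(z',o\mid z,k)\,\nu(do). \tag{5}
$$

Write the total mass of $p_s(\cdot\mid z,k)$ as $e^{-D_s(z,k)}$. By Jensen's inequality, $D_s(z,k)\ge0$, with equality exactly when $s$-almost all models agree at $(z,k)$. So (5) is the usual multiplicative Bellman operator with a discount on informative actions. The quantity $D_s$ takes the place of the entropy bonus.

**Theorem 2.** *Let Assumption 1 hold, with visible regimes, $\alpha=0$ and $|\Theta|=K\ge2$. Suppose that, for some $B>0$ and all arguments,*

$$
p_\theta\le e^Bp_{\theta'},\qquad e^{-B}\le\int\ell(k,o)\,p_\theta(z',o\mid z,k)\,\nu(do)\le e^B.
$$

*(a) For every $s$, the equation $\mathcal T_s\varphi_s=e^{-H(s)}\varphi_s$ has a positive solution, unique up to scale.*

*(b) If $g$ is attainable, $|g|\le B$ and $T\ge\log K$, then Algorithm 1 satisfies*

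$$
J_T(\theta)\le\exp\big(-Tg(\theta)+C\sqrt{T\log K}\big)\qquad\text{for all }\theta,
$$

*where $C$ depends only on $B$ and $|\mathcal Z|$.*

*(c) For every $K$ there is such a problem, with one regime, $B=2$ and $g^*$ attainable, in which every learner has*

$$
\max_\theta J_T(\theta)e^{Tg^*(\theta)}\ge\exp\big(c\sqrt{T\log K}\big)
$$

*for all large $T$. Here $c>0$ is an absolute constant.*

The likelihood-ratio condition permits heavy tails. For instance, it holds for finitely many skewed $t$ laws with the same degrees of freedom.

### 3.2 Algorithm design

The algorithm alternates between planning in the pooled market and reweighting the models.

> **Algorithm 1. Learning by geometric pooling**
>
> **Input:** the models $\Theta$, the profile $g$ and the horizon $T$.
>
> Set $\eta=\sqrt{(\log K)/T}$ and let $s_0$ be uniform. For $t=0,\dots,T-1$:
>
> 1. Form $p_{s_t}$ and solve for $\varphi_{s_t}$.
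> 2. Play a minimizer $k_t$ in $(\mathcal T_{s_t}\varphi_{s_t})(z_t)$.
> 3. Observe $(z_{t+1},o_t)$.
> 4. Set $s_{t+1}(\theta)\propto s_t(\theta)\big[e^{g(\theta)}p_\theta(z_{t+1},o_t\mid z_t,k_t)\big]^\eta$.

The weights differ from a Bayesian posterior in two ways. They move slowly, because an unlikely path can still dominate the objective. They also lean toward models for which a higher rate has been promised.

For a mean-variance price taker who sees the returns, step 2 is explicit. Put

$$
M_1=\sum_{z'}\varphi_{s_t}(z')\int r\,p_{s_t}\,d\nu,\qquad M_2=\sum_{z'}\varphi_{s_t}(z')\int rr^\top p_{s_t}\,d\nu.
$$

Then $k_t=M_2^{-1}M_1$ whenever this vector exists and lies in $\mathcal A$. This is the classical rule evaluated in the pooled market.

## 4. Study of Learning from Wealth Data

Consider (1) with $d\ge2$ assets and independent Gaussian returns with known nonsingular covariance. After a linear change of assets, $r_t\sim\mathcal N(a,\mathrm{Id})$, and $|a|$ is the best one-period Sharpe ratio. Let $\Theta=\{a:|a|\le\rho\}$. Exposures satisfy $|k_t|\le k_{\max}$ for a fixed $k_{\max}\ge1$. During both training and investment, the learner sees only her own positions and wealth.

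**Theorem 3.** *Suppose $0<\rho^2\le\sqrt5-2$.*

*(a) Let $\alpha=0$. A continuous profile $g\ge0$ is attainable if and only if there is a positive semidefinite matrix $\Omega$ of trace one such that*

$$
g(a)\le\tfrac12a^\top\Omega a\qquad\text{for all }a\in\Theta.
$$

*(b) For every $\alpha\ge0$, the profile*

$$
g_\alpha(a)=\min\Big\{\frac{(1+\alpha)|a|^2}{2d},\ \log(1+|a|^2)\Big\}
$$

*is attainable. For every learner and every $\rho'\in[0,\rho]$, some $a$ with $|a|=\rho'$ has $\mathcal R(a)\le g_\alpha(a)$.*

*(c) The informed profile $\log(1+|a|^2)$ is attainable if and only if $\alpha\ge2d-1$.*

The condition $g\ge0$ asks only that the learner's rate never be worse than that of the risk-free asset.

To interpret (a), diagonalize $\Omega=\sum_i\omega_iv_iv_i^\top$. The proof shows that $\frac12a^\top\Omega a$ is attained by trading only the fund $v_i$ during a preassigned fraction $\omega_i$ of the horizon. So, without training, using wealth data to choose *which* assets to hold adds no nonnegative continuous profile. The data need only set the size and sign of the position.

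## 5. Study of Unknown Price Impact

A large investor chooses one of $M\ge2$ positions in each period and observes her gain. Net of price impact, position $k$ yields an independent gain with law $\mathcal N(\mu_k,\sigma_k^2)$. The variances $\sigma_k^2>0$ are known. No form is imposed on the impact, so $\mu$ is an unknown point of $[-R,R]^M$.

Take $\ell=e^{-\gamma\cdot\text{gain}}$ with $\gamma>0$, and let $\alpha=0$. Then $\mathcal R/\gamma$ is the certainty equivalent per period. An informed investor earns the best mean-variance score, $\max_k(\mu_k-\gamma\sigma_k^2/2)$. Let $\Delta_R$ be the least worst-case shortfall from this score over all learners.

**Theorem 4.** *As $R\to\infty$,*

$$
\Delta_R\ \uparrow\ \frac\gamma2\Big(\sum_{k=1}^M\sigma_k^2-\min_k\sigma_k^2\Big).
$$

*If all $\sigma_k=\sigma$ and $R\ge M\gamma\sigma^2/2$, then $\Delta_R=(M-1)\gamma\sigma^2/2$ exactly.*

In the limit, not knowing the impact costs the sum of the risk premia of all positions except the safest. This is a cost per period, and it does not fade as data accumulate.

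## 6. Conclusion

Under Assumption 1, a continuous profile of rates can be learned exactly when it passes the test (3) against every geometric average of the models. The same averages yield an algorithm, and their missing mass is its reward for exploring. The two examples show that partial feedback and unknown impact can impose a permanent loss, which the theorem computes.

The characterization is at the exponential scale, and the objective averages over the training sample. With hidden regimes, $H$ is a limit of finite-horizon values, and we claim no efficient way to compute it. In the quadratic problem, impact must act through the exposure. Impact through dollar positions would make wealth a continuous state variable, and that case remains open.

## Appendix A. Proof of Theorem 1

For a policy $\pi$ of a given length, put $L_\theta(\pi)=\int W_\theta\,d\pi$. An $m$-period history satisfies $W_\theta(h)\le|\mathcal Z|^{m+1}\prod_tG(o_t)$, so $L_\theta(\pi)$ is continuous in $\theta$. One more period multiplies $L_\theta$ by at most $|\mathcal Z|\int G\,d\nu$.

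A randomized policy is a mixture of deterministic ones. Hence deterministic policies suffice in the definitions of $V_m$ and $V_m^0$.

A learner consists of a training policy $\pi^0$ and an investment policy $\pi^h$ for each training history $h$. The assumption on the initial regime gives

$$
c_0^2\int P_\theta(h)L_\theta(\pi^h)\,\pi^0(dh)\ \le\ J_T(\theta)\ \le\ \int P_\theta(h)L_\theta(\pi^h)\,\pi^0(dh). \tag{6}
$$

Statement 3 clearly implies statement 1. The reformulation of (3) for $\alpha=0$ follows from the definition of $\operatorname{vex}H$.

### A.1 Necessity

Let $F_\theta\ge0$ be jointly measurable with a $\mu$-integrable envelope. Hölder's inequality takes the form

$$
\int\exp\Big(\int\log F_\theta\,ds\Big)d\mu\le\exp\int\log\Big(\int F_\theta\,d\mu\Big)ds. \tag{7}
$$

To verify it, apply Jensen's inequality in $\theta$ to $F_\theta/(\varepsilon+\int F_\theta\,d\mu)$, integrate in $\mu$, and let $\varepsilon\downarrow0$.

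Let $\pi$ be a $T$-period policy, and put $f(\theta)=-T^{-1}\log(L_\theta(\pi)+\varepsilon)$. This function is continuous. By (7), every $s'$ satisfies

$$
\int f\,ds'\le-T^{-1}\log V_T(s')\le H(s').
$$

Therefore $\int f\,ds\le\operatorname{vex}H(s)$. Letting $\varepsilon\downarrow0$ gives

$$
\exp\int\log L_\theta(\pi)\,ds\ge e^{-T\operatorname{vex}H(s)}.
$$

Apply (7) to the left side of (6), and use this bound for each $\pi^h$. Since $\int P_s\,d\pi^0\ge e^{-nI(s)}$, we obtain

$$
\exp\int\log J_T(\theta)\,ds\ge c_0^2\,e^{-nI(s)-T\operatorname{vex}H(s)}.
$$

The functions $-T^{-1}\log J_T$ are uniformly bounded below. Fatou's lemma now shows that every learner satisfies

$$
\int\mathcal R\,ds\le\alpha I(s)+\operatorname{vex}H(s). \tag{8}
$$

Thus statement 1 implies statement 2.

### A.2 A lemma on sequential choice

A *block* $\kappa$ consists of a $\sigma$-finite measure $\mu_\kappa$ and functions $F^\kappa_\theta(h)\ge0$. These are measurable in $h$, continuous in $\theta$, and satisfy $\int\sup_\theta F_\theta^\kappa\,d\mu_\kappa<\infty$. Put

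$$
Q_\kappa(s)=\int\exp\Big(\int\log F_\theta^\kappa\,ds\Big)d\mu_\kappa .
$$

We give $\mathcal P(\Theta)$ the weak topology, in which it is compact and metrizable.

**Lemma 1.** *Each $Q_\kappa$ is upper semicontinuous. Suppose a family of blocks contains, for every $s$, a block with $Q_\kappa(s)<1$. Then there are a constant $C$ and a measurable rule choosing $\kappa_i$ from a finite subfamily, as a function of $h_1,\dots,h_{i-1}$, such that*

$$
\int\!\cdots\!\int\prod_{i=1}^NF_\theta^{\kappa_i}(h_i)\ \mu_{\kappa_N}(dh_N)\cdots\mu_{\kappa_1}(dh_1)\le C\qquad\text{for all }N\text{ and }\theta.
$$

*Proof.* Let $\chi(x)=\min\{1,(2-x)_+\}$. For $0<\eta\le1$, define

$$
F^\kappa_{\theta,\eta}=\max_{\theta'}F^\kappa_{\theta'}\,\chi\big(\operatorname{dist}(\theta,\theta')/\eta\big),\qquad
Q_{\kappa,\eta}(s)=\int\Big(\int(F^\kappa_{\theta,\eta})^\eta\,ds\Big)^{1/\eta}d\mu_\kappa .
$$

The function $F^\kappa_{\theta,\eta}$ is continuous in $\theta$ and decreases to $F^\kappa_\theta$ as $\eta\downarrow0$. It dominates $F^\kappa_{\theta'}$ whenever $\operatorname{dist}(\theta,\theta')\le\eta$. By dominated convergence, $Q_{\kappa,\eta}$ is continuous.

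Power means decrease to the geometric mean as their exponent decreases to zero. So the integrand of $Q_{\kappa,\eta}$ decreases as $\eta\downarrow0$. For each fixed $\eta_0$, its limit lies between $\exp\int\log F^\kappa_\theta\,ds$ and $\exp\int\log F^\kappa_{\theta,\eta_0}\,ds$. These bounds meet as $\eta_0\downarrow0$, by monotone convergence. Hence $Q_{\kappa,\eta}\downarrow Q_\kappa$, which proves upper semicontinuity.

The open sets $\{Q_{\kappa,\eta}<1\}$ cover $\mathcal P(\Theta)$. Choose a finite subcover and let $\eta$ be the smallest value in it. This gives a finite list of blocks such that every $s$ has $Q_{\kappa,\eta}(s)<1$ for some listed $\kappa$.

Let $\theta_1,\dots,\theta_K$ be an $\eta$-net of $\Theta$. After $i$ blocks, put

$$
X_j=\prod_{l\le i}F^{\kappa_l}_{\theta_j,\eta}(h_l),\qquad
\Phi_i=\Big(\sum_jX_j^\eta\Big)^{1/\eta},\qquad
s_i=\sum_j\frac{X_j^\eta}{\Phi_i^\eta}\,\delta_{\theta_j}.
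$$

Let $\kappa_{i+1}$ be the first listed block with $Q_{\kappa,\eta}(s_i)<1$. If $\Phi_i=0$, use the first listed block; the potential then stays zero. Otherwise,

$$
\int\Phi_{i+1}\,d\mu_{\kappa_{i+1}}=\Phi_i\,Q_{\kappa_{i+1},\eta}(s_i)\le\Phi_i .
$$

So the iterated integral of $\Phi_N$ is at most $\Phi_0=K^{1/\eta}$. Every $\theta$ lies within $\eta$ of some $\theta_j$, and then $\prod_iF_\theta^{\kappa_i}(h_i)\le X_j\le\Phi_N$. ∎

### A.3 Sufficiency without training

Suppose $\int g\,ds\le H(s)$ for all $s$, and fix $\varepsilon>0$. Define

$$
U_m=\Big\{s:\ V_m(s)\exp\Big(m\int g\,ds-m\varepsilon\Big)<1\Big\}.
$$

These sets are open, because $V_m$ is an infimum of upper semicontinuous functions. They cover $\mathcal P(\Theta)$, and submultiplicativity gives $U_m\subset U_{jm}$ for every $j\ge1$. By compactness, $U_m=\mathcal P(\Theta)$ for some $m$.

Apply Lemma 1 with the deterministic $m$-period policies as blocks and $F_\theta=W_\theta e^{m(g(\theta)-\varepsilon)}$. Run the chosen policies consecutively, each treating the current label as its initial label. Restricting each initial label in this way can only decrease the integral in the lemma.

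By (2) and the one-period bound, the resulting deterministic policy $\pi^\varepsilon$ satisfies

$$
L_\theta(\pi^\varepsilon\text{ run for }T\text{ periods})\le C_\varepsilon e^{-T(g(\theta)-\varepsilon)}\qquad\text{for all }T\text{ and }\theta, \tag{9}
$$

with a constant $C_\varepsilon\ge1$.

Now, for $j=1,2,\dots$, run $\pi^{1/j}$ afresh for $T_j\ge j+j\log(C_{1/j}C_{1/(j+1)})$ periods. If time $T$ falls in run $j+1$, then (2) and (9) give

$$
\log J_T(\theta)+Tg(\theta)\le2\sum_{i\le j}\frac{T_i}{i}+\frac{T}{j+1}=o(T).
$$

This bound is uniform in $\theta$, and the policy does not depend on $T$.

### A.4 Sufficiency with training

Let $\alpha>0$, assume (3), and fix $\varepsilon>0$. Call $f\in C(\Theta)$ *admissible* if $\int f\,ds'\le H(s')$ for all $s'$.

For each $s$, condition (3) supplies an admissible $f$ with $\int(g-f-\varepsilon)\,ds<\alpha I(s)$. Hence, for some $m$,

$$
V_m^0(s)\exp\Big(\frac m\alpha\int(g-f-\varepsilon)\,ds\Big)<1. \tag{10}
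$$

For fixed $f$ and $m$, this condition is open in $s$. It persists when $m$ is replaced by a multiple. Compactness gives one $m$ and a finite set $\mathcal F$ of admissible functions such that every $s$ satisfies (10) for some $f\in\mathcal F$.

Take as blocks the pairs consisting of a deterministic $m$-period training policy and a tag $f\in\mathcal F$, with

$$
F_\theta(h)=P_\theta(h)\exp\Big(\frac m\alpha\big(g(\theta)-f(\theta)-\varepsilon\big)\Big).
$$

Train for $N=\lfloor n/m\rfloor$ blocks by the rule of Lemma 1, and ignore the remaining training periods. Let $N_f$ be the number of blocks tagged $f$.

During investment, take each $f\in\mathcal F$ in turn and run its policy from (9) for $\lfloor mN_f/\alpha\rfloor$ periods. These runs occupy between $T-O(1)$ and $T$ periods. Fill the remainder with a fixed action. By (2) and (9),

$$
L_\theta(\pi^h)\le C\exp\Big(-\frac m\alpha\sum_fN_f\big(f(\theta)-\varepsilon\big)\Big).
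$$

Insert this in (6) and use $P_\theta(h)\le\prod_iP_\theta(h_i)$. The tags cancel, and Lemma 1 gives

$$
J_T(\theta)\le C'\exp\Big(-\frac{mN}\alpha\big(g(\theta)-2\varepsilon\big)\Big)\le C''e^{-T(g(\theta)-2\varepsilon)}.
$$

The constants do not depend on $T$ or $\theta$. Letting $\varepsilon$ decrease to zero slowly enough with $T$ proves statement 3. ∎

## Appendix B. Proof of Theorem 2

**(a)** We use the span-contraction method of risk-sensitive control (Di Masi and Stettner, 1999). Write $\operatorname{osc}v=\max v-\min v$, and put $A_s(z,k,z')=\int\ell\,p_s\,d\nu$. This is continuous in $k$, so minimizers in (5) exist. The assumptions give

$$
e^{-2B}\le A_s\le e^{2B},\qquad|\log A_s-\log A_{s'}|\le B\|s-s'\|_1 .
$$

Let $S_sv=\log\mathcal T_se^v$. Then $\operatorname{osc}S_sv\le4B$ for every $v$.

Take $v,v'$ with oscillation at most $4B$, and put $\delta=v-v'$. Using at state $z$ the action that is optimal for $v'$, we get

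$$
\min\delta\le S_sv(z)-S_sv'(z)\le\log\sum_{z'}q(z')e^{\delta(z')},
$$

where $q$ is a probability vector with entries at least $q_0=e^{-8B}/|\mathcal Z|$. Since $\operatorname{osc}\delta\le8B$, the right side is at most

$$
\max\delta-q_0(1-e^{-\operatorname{osc}\delta})\le\max\delta-c_1\operatorname{osc}\delta,\qquad c_1=q_0e^{-8B}.
$$

So $S_s$ contracts the oscillation seminorm by the factor $1-c_1$ on this set. It has a unique fixed point $v_s$ modulo constants. Iterating and comparing with $V_m(s)$ identifies the additive constant: $S_sv_s=v_s-H(s)$. This proves (a), with $\varphi_s=e^{v_s}$.

Normalize $v_s$ to vanish at one fixed regime. Then $\|v_s\|_\infty\le4B$, and the contraction gives

$$
\|v_s-v_{s'}\|_\infty\le(2B/c_1)\,\|s-s'\|_1. \tag{11}
$$

**(b)** Choose the minimizers in Algorithm 1 measurably. For the history $h_t$ up to time $t$, define

$$
\Psi_t=\varphi_{s_t}(z_t)\Big(\sum_\theta\big(W_\theta(h_t)e^{tg(\theta)}\big)^\eta\Big)^{1/\eta}.
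$$

The loss factors are common to all models. So, when $\Psi_t>0$, the normalized terms of this sum are exactly $s_t$. Once $\Psi_t$ is zero it stays zero.

Consider a transition of positive density, and put $\xi_\theta=g(\theta)+\log p_\theta(z_{t+1},o_t\mid z_t,k_t)$. These numbers lie in an interval of length $3B$. Hoeffding's lemma gives

$$
\frac1\eta\log\sum_\theta s_t(\theta)e^{\eta\xi_\theta}\le\sum_\theta s_t(\theta)\xi_\theta+\frac{9B^2\eta}8 .
$$

Also $\|s_{t+1}-s_t\|_1\le e^{3B\eta}-1$. Since $\eta\le1$, (11) yields

$$
\Psi_{t+1}\le\Psi_t\,e^{C\eta+\int g\,ds_t}\,\frac{\varphi_{s_t}(z_{t+1})}{\varphi_{s_t}(z_t)}\,\ell(k_t,o_t)\,p_{s_t}(z_{t+1},o_t\mid z_t,k_t).
$$

Integrate over $(z_{t+1},o_t)$. By the choice of $k_t$, the result is at most $\Psi_t\exp(C\eta+\int g\,ds_t-H(s_t))$. By Theorem 1, this is at most $\Psi_te^{C\eta}$.

Finally, $\Psi_0\le e^{4B}K^{1/\eta}$ and $\Psi_T\ge W_\theta(h_T)e^{Tg(\theta)-4B}$. Therefore

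$$
\log J_T(\theta)\le-Tg(\theta)+\frac{\log K}\eta+C\eta T+8B,
$$

which proves (b).

**(c)** Let $\nu$ be the uniform law on $\{-1,1\}^K$, and let model $i$ have density $p_i(o)=e^{o_i}/\cosh1$. Let $\mathcal A$ be the probability simplex and $\ell(k,o)=e^{-k^\top o}$. The assumptions hold with $B=2$, and

$$
\int\ell\,p_s\,d\nu=\frac{\prod_i\cosh(s_i-k_i)}{\cosh1}.
$$

The minimum is at $k=s$. So $H\equiv g^*=\log\cosh1$, and $g^*$ is attainable.

When the observations are independent with law $\nu$, every learner has $\mathbb E_\nu\sum_tk_t^\top o_t=0$. Jensen's inequality gives

$$
\sum_iJ_T(i)e^{Tg^*}\ge\mathbb E_\nu\exp\Big(\max_i\sum_to_{t,i}-\sum_tk_t^\top o_t\Big)\ge\exp\Big(\mathbb E_\nu\max_i\sum_to_{t,i}\Big).
$$

By the central limit theorem and uniform integrability, the last expectation divided by $\sqrt T$ tends to the expected maximum of $K$ independent standard normals. That limit is at least an absolute positive constant times $\sqrt{\log K}$. Dividing the sum by $K$ proves (c) for large $T$. ∎

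## Appendix C. Proof of Theorem 3

Write $k=cv$ with $|v|=1$ and $|c|\le k_{\max}$. A nonzero position reveals $o=v^\top r$, and $\ell=(1-co)^2$. For now, let $o$ be visible also when $c=0$, so that Assumption 1 holds. This can only help the learner, and we remove it at the end.

Let $s$ have mean $\bar a$ and covariance $\Gamma$. The pooled density is the $\mathcal N(v^\top\bar a,1)$ density multiplied by $\exp(-v^\top\Gamma v/2)$. For $o\sim\mathcal N(x,1)$, the minimum of $\mathbb E(1-co)^2$ is $1/(1+x^2)$, attained at $c=x/(1+x^2)$. Hence

$$
H(s)=\max_{|v|=1}\Big\{\log\big(1+(v^\top\bar a)^2\big)+\tfrac12v^\top\Gamma v\Big\},\qquad I(s)=\tfrac12\lambda_{\max}(\Gamma). \tag{12}
$$

Put $\psi(x)=\log(1+x^2)-x^2/2$. Then $\psi''(x)\ge0$ exactly when $x^4+4x^2\le1$, that is, when $x^2\le\sqrt5-2$. Since $\psi(0)=\psi'(0)=0$, the function $\psi$ is convex and nonnegative on $[-\rho,\rho]$. We can rewrite $H$ as

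$$
H(s)=\max_{|v|=1}\Big\{\tfrac12\int(v^\top a)^2\,ds+\psi(v^\top\bar a)\Big\}. \tag{13}
$$

Replacing $\psi$ by its tangent lines expresses $H$ as a supremum of functionals $\int f\,ds$ with $f$ continuous. So $\operatorname{vex}H=H$.

**(a)** Fix a direction $v$ and allow only multiples of it. By (13), $\psi\ge0$ and Theorem 1, the profile $\frac12(v^\top a)^2$ is attainable. Let $\Omega=\sum_i\omega_iv_iv_i^\top$, and run the policy for $v_i$ afresh for $\lfloor\omega_iT\rfloor$ periods. The runs are independent, so their expected products multiply. This attains $\frac12a^\top\Omega a$.

Conversely, let $g\ge0$ be attainable. For $s$ with mean zero, Theorem 1 and (12) give

$$
\min_\Omega\int\big(g(a)-\tfrac12a^\top\Omega a\big)\,ds\le0,
$$

where $\Omega$ ranges over positive semidefinite matrices of trace one. The integral is continuous and affine in each of $s$ and $\Omega$, and both range over compact convex sets. By the minimax theorem, a single $\Omega$ works for all mean-zero $s$.

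Take $s=(\varepsilon\delta_a+\delta_{-\varepsilon a})/(1+\varepsilon)$ with $0<\varepsilon<1$. Since $g(-\varepsilon a)\ge0$, we get $g(a)\le\frac{1+\varepsilon}2a^\top\Omega a$. Let $\varepsilon\downarrow0$.

**(b)** Put $\beta=(1+\alpha)/(2d)$ and $\zeta(t)=\min\{\beta t,\log(1+t)\}$. The function $\zeta$ is concave with slope at most $\beta$. Hence

$$
\int g_\alpha\,ds\le\zeta(|\bar a|^2+\operatorname{tr}\Gamma)\le\zeta(|\bar a|^2)+\beta\operatorname{tr}\Gamma. \tag{14}
$$

Choose a unit vector $v_1$ with $\bar a=|\bar a|v_1$. Set $\omega=\min\{1,2\beta\}$ and

$$
\Omega=\omega v_1v_1^\top+\frac{1-\omega}{d-1}(\mathrm{Id}-v_1v_1^\top).
$$

Average the expression in (12) over an orthonormal basis containing $v_1$, weighted by the eigenvalues of $\Omega$. This gives

$$
H(s)\ge\omega\log(1+|\bar a|^2)+\tfrac12\operatorname{tr}(\Omega\Gamma)\ge\zeta(|\bar a|^2)+\tfrac12\operatorname{tr}(\Omega\Gamma).
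$$

The second inequality is immediate when $\omega=1$, and follows from $\psi\ge0$ when $\omega=2\beta$.

Since $2\beta d\ge1$, the matrix $\beta\,\mathrm{Id}-\Omega/2$ is positive semidefinite. Its trace is $\alpha/2$, so

$$
\alpha I(s)\ge\beta\operatorname{tr}\Gamma-\tfrac12\operatorname{tr}(\Omega\Gamma).
$$

Adding the last two displays and using (14) verifies (3). Thus $g_\alpha$ is attainable.

For the converse, let $s$ be uniform on the $2d$ points $\pm\rho'v_i$, where $(v_i)$ is an orthonormal basis. Then $H(s)=I(s)=\rho'^2/(2d)$. By (8), one of these points has $\mathcal R(a)\le\beta\rho'^2$. Applying (8) to $\delta_a$ also gives $\mathcal R(a)\le\log(1+|a|^2)$.

**(c)** By (b), the informed profile is attainable exactly when $\beta t\ge\log(1+t)$ on $[0,\rho^2]$. This is equivalent to $\beta\ge1$, that is, to $\alpha\ge2d-1$.

**Removing the observation at $c=0$.** Restrict the actions to $\delta\le|c|\le k_{\max}$, for small $\delta>0$. The gap $r_f^{t-T}w-x_t$ is almost surely nonzero, so wealth now reveals $o$.

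Moving the optimal $c$ by at most $\delta$ multiplies $\mathbb E(1-co)^2$ by at most $1+(1+\rho^2)^2\delta^2\le1+2\delta^2$. So $H$ and $\operatorname{vex}H$ fall by at most $2\delta^2$, while $I$ is unchanged. Each profile above is therefore attainable up to $2\delta^2$, uniformly in $a$. Letting $\delta$ decrease slowly with $T$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

Put $c_k=\mu_k-\gamma\sigma_k^2/2$. Let $\bar c_k$ and $\tau_k^2$ be its mean and variance under $s$. Pooling Gaussian densities as in Appendix C gives

$$
H(s)=\max_k\Big\{\gamma\bar c_k+\frac{\tau_k^2}{2\sigma_k^2}\Big\}.
$$

By (4),

$$
\Delta_R=\sup_s\Big\{\mathbb E_s\max_kc_k-\max_k\Big(\bar c_k+\frac{\tau_k^2}{2\gamma\sigma_k^2}\Big)\Big\}, \tag{15}
$$

where $s$ ranges over laws of $\mu$ on $[-R,R]^M$. In particular, $\Delta_R$ is nondecreasing in $R$.

*Upper bound.* Let $q_k$ be the $s$-probability that $k$ is the first index maximizing $c_k$. The Cauchy–Schwarz inequality gives

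$$
\mathbb E_s\max_kc_k\le\sum_k\Big(q_k\bar c_k+\tau_k\sqrt{q_k(1-q_k)}\Big).
$$

Bound the second maximum in (15) below by its $q$-average. The expression in braces is then at most

$$
\sum_k\Big(\tau_k\sqrt{q_k(1-q_k)}-\frac{q_k\tau_k^2}{2\gamma\sigma_k^2}\Big)\le\frac\gamma2\sum_k\sigma_k^2(1-q_k)\le\frac\gamma2\Big(\sum_k\sigma_k^2-\min_k\sigma_k^2\Big).
$$

*Lower bound.* Fix a strictly positive probability vector $q$. Draw an index $j$ from $q$, and set

$$
c_k=\frac{\gamma\sigma_k^2}{q_k}\Big(\mathbf 1\{j=k\}-\frac{1+q_k}2\Big).
$$

The resulting law of $\mu$ is supported in $[-R,R]^M$ for large $R$. It satisfies $\bar c_k+\tau_k^2/(2\gamma\sigma_k^2)=0$ for every $k$, and

$$
\mathbb E_s\max_kc_k=\mathbb E_s\,c_j=\frac\gamma2\sum_k\sigma_k^2(1-q_k).
$$

Letting $q$ concentrate on a position of least variance proves the limit.

If all variances equal $\sigma^2$, take $q$ uniform. Each mean then takes the same two values, which differ by $M\gamma\sigma^2$. Shifting all means by a common constant does not change the expression in (15). So the upper bound is attained once $R\ge M\gamma\sigma^2/2$. ∎
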